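# Finite Dependence from the Support of State Transitions: A Counting Criterion and the Horizon in Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the finite dependence horizon of a dynamic discrete choice model can be read from the list of possible transitions, without their probabilities. For almost all transition probabilities in a nonstationary model, it can. We give necessary and sufficient counting conditions both for the decision weights of Hao and Kasahara (2024) and for the linear system that their algorithm solves. When supports are balanced, the horizon with $D+1$ choices and $X_\tau$ states reachable in $\tau$ periods is the least $\rho$ such that $D(X_1+\dots+X_\rho)\ge X_{\rho+1}-1$. Hence choice-dependent stochastic transitions on a finite state space need not give 2-period dependence. In an $N$-player capacity accumulation game with generic payoffs, all Markov perfect equilibria have the same horizon, equal to $N/\ln(D+1)+O(\sqrt N)$.

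**Keywords:** Dynamic discrete choice, finite dependence, dynamic games, generic rank.

## 1 Introduction

Estimating a dynamic discrete choice model requires the value of the future that follows each choice. Rust (1987) obtains this value by solving the model, and Hotz and Miller (1993) recover it from conditional choice probabilities (CCPs). Under finite dependence (Altuğ and Miller, 1998; Arcidiacono and Miller, 2011), two current choices can be continued so that they lead to the same distribution of states. Only a few periods of CCPs are then needed, and the more distant future can be left unspecified.

Which models have this property is less well understood. Arcidiacono and Miller (2019) allow signed weights on future choices and give rank tests for their existence. Hao and Kasahara (2024) turn the search for weights into a linear system and derive a sufficient rank condition for 2-period dependence. They argue that two periods suffice when the state is discrete and its stochastic transition responds to the choice. For time-invariant models, Liu and Lin (2026) find the number of dates needed to eliminate continuation values from the rank of stacked transition matrices. These conditions are checked on numerical probabilities, one model at a time. In a game, they must also be checked one equilibrium at a time.

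In this paper, we ask what the *supports* of the transitions imply. We obtain three results.

First, in a nonstationary model the supports determine the horizon for almost all probabilities. The criterion compares the number of state–choice pairs in a set with the number of states that they touch, and it can be checked in polynomial time.

Second, for balanced supports the criterion reduces to one inequality in the numbers of states. With $n$ stochastically accumulating stocks, the horizon is asymptotic to $n/\ln(D+1)$. Two stocks can already require three periods. The horizon of the linear system can be far shorter than that of the weights it is meant to compute.

Third, we treat a game in which $N$ firms accumulate capacity. Hao and Kasahara (2024, Section 6) note that finite dependence may vary with the equilibrium. We show that, for almost all payoffs in this game, it does not. We determine the horizon up to $O(\sqrt N)$ and find that it grows linearly in $N$.

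Our tools have precedents outside econometrics. Deducing generic properties from a zero pattern is the idea of structural controllability (Lin, 1974; van der Woude, 2017). Lemma 1 below is a standard argument in the tradition of Rado (1942) and Lovász (1977). Lemma 2 restates known facts about the hypergraphic matroid (Lorea, 1975; Whiteley, 1989; Frank, Király and Kriesell, 2003). We prove both for completeness. To our knowledge, the connection with finite dependence and Propositions 1–4 are new.

Section 2 describes the model, and Section 3 gives the counting criteria. Section 4 treats the game. Proofs are in the Appendix.

## 2 Dynamic discrete choice model

### 2.1 Baseline model

An agent chooses from $\mathcal D=\{0,\dots,D\}$, $D\ge1$, and discounts at $\beta\in(0,1)$. The decision under study is made at date 0 in state $x_0$. At date $\tau\ge1$, the observed state lies in a finite set $\mathcal X_\tau$ of size $X_\tau$. Flow payoffs are $u_\tau(x,d')$, transitions are $f_\tau(\cdot|x,d')$, and CCPs are $p_\tau(x)$.

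We maintain additive separability and conditional independence of the payoff shocks. By Lemma 1 of Arcidiacono and Miller (2011), there are functions $\psi_{d'}$ such that the integrated value function satisfies

$$V_\tau(x)=u_\tau(x,d')+\psi_{d'}(p_\tau(x))+\beta\sum_{x'}f_\tau(x'|x,d')V_{\tau+1}(x')\quad\text{for every }d'\in\mathcal D. \tag{1}$$

**Assumption 1 (Support pattern).** Each triple $(\tau,x,d')$ is assigned a *lottery*, a distribution with a given support in $\mathcal X_{\tau+1}$. Triples of the same date may share a lottery. Each lottery is a polynomial function of its own parameter vector, which ranges over an open set, and its possible values span all vectors on its support.

The assumption covers deterministic moves, unrestricted probabilities, and products of unrestricted marginals. Shared lotteries accommodate renewal actions. *Generically* means for Lebesgue-almost all parameters. Further restrictions across lotteries, such as time invariance, select a null set and are covered only where we say so.

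### 2.2 Finite dependence property

Fix $d\ne0$. Let $w_\tau(x,d')$ be real weights that sum to one over $d'$ and may depend on $(x_0,d)$. Following Hao and Kasahara (2024), define

$$\tilde\kappa_0=f_0(\cdot|x_0,d)-f_0(\cdot|x_0,0),\qquad \tilde\kappa_\tau=\sum_{x,d'}\tilde\kappa_{\tau-1}(x)\,w_\tau(x,d')\,f_\tau(\cdot|x,d').$$

**Definition 1 ($\rho$-period finite dependence).** The model has $\rho$-period finite dependence at $(x_0,d)$ if some weights give $\tilde\kappa_\rho=0$. The least such $\rho$ is the *horizon*.

The substitution $\lambda_\tau(x,d')=\tilde\kappa_{\tau-1}(x)w_\tau(x,d')$ makes the problem linear:

$$\sum_{d'}\lambda_\tau(x,d')=\tilde\kappa_{\tau-1}(x),\qquad \tilde\kappa_\tau=\sum_{x,d'}\lambda_\tau(x,d')f_\tau(\cdot|x,d')\quad(1\le\tau\le\rho),\qquad \tilde\kappa_\rho=0. \tag{2}$$

With two choices, $\lambda_\tau(x,1)$ is the unknown that Hao and Kasahara denote by $\check w$.

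**Definition 2 (Relaxed dependence).** The model has relaxed $\rho$-period dependence at $(x_0,d)$ if (2) has a solution. The least such $\rho$ is the *relaxed horizon*.

A solution of (2) comes from weights exactly when $\tilde\kappa_{\tau-1}(x)=0$ implies $\lambda_\tau(x,\cdot)=0$. In particular, weights use only states reachable from $x_0$.

Any solution of (2) suffices for estimation. Iterating (1) gives the difference in value between choices $d$ and $0$ as

$$u_0(x_0,d)-u_0(x_0,0)+\sum_{\tau=1}^\rho\beta^\tau\sum_{x,d'}\lambda_\tau(x,d')\big[u_\tau(x,d')+\psi_{d'}(p_\tau(x))\big].$$

Conversely, suppose that (2) has no solution. Linear duality gives functions $h_1,\dots,h_{\rho+1}$ with $h_\tau(x)=f_\tau(\cdot|x,d')\cdot h_{\tau+1}$ for all $x,d'$ and with $\tilde\kappa_0\cdot h_1\neq0$. Adding $\beta^{-\tau}h_\tau$ to $V_\tau$ preserves (1) at dates $1,\dots,\rho$ but shifts the date-0 value difference. Thus, if $V_{\rho+1}$ and the date-0 payoffs are unrestricted, the current payoff difference is not identified, even when payoffs at dates $1,\dots,\rho$ are known.

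## 3 Existence of the decision weights

### 3.1 $\rho$-period finite dependence

We record the supports in a network. Its *nodes* are the root $(0,x_0)$ and the dated states $(\tau,x)$ with $1\le\tau\le\rho+1$. There are two *initial links*, for choices $d$ and $0$ at the root, and one link for each $(\tau,x,d')$ with $1\le\tau\le\rho$. The *tail* of a link is the node at which the choice is made. Its *heads* are the nodes in the support of its lottery. A link *touches* its tail and its heads.

A shared lottery receives a node of its own. That node is the sole head of each link sharing the lottery, and one further link leads from it to the support.

**Definition 3.** A nonempty set of links is *critical* if it touches exactly as many nodes as it has links, while every nonempty proper subset touches more nodes than it has links. A set of links is *fed* if each of its tails, other than the root, is a head of one of its links.

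**Proposition 1.** *Under Assumption 1, the following statements hold generically.*

*(a) Relaxed $\rho$-period dependence holds if and only if some critical set contains both initial links.*

*(b) $\rho$-period finite dependence holds if and only if some fed union of critical sets contains both initial links.*

**Example 1 (Renewal).** Suppose that the initial choices have different lotteries on the same $K\ge2$ states, and that a renewal action sends all these states to one shared lottery. The two initial links and the $K$ renewal links touch $K+2$ nodes: the root, the $K$ states, and the lottery node. This set is critical and fed, which gives the familiar 1-period dependence.

### 3.2 A counting rule for the horizon

**Assumption 2 (Balanced supports).** No lottery is shared. All choices at $(\tau,x)$ have the same support $\Gamma_\tau(x)$, and $|\Gamma_0(x_0)|\ge2$. Writing $\Gamma_\tau(S)=\bigcup_{x\in S}\Gamma_\tau(x)$, we have

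$$|\Gamma_\tau(S)|-1\ \ge\ \frac{|S|}{X_\tau}\,(X_{\tau+1}-1)\quad\text{for all }\tau\ge1\text{ and nonempty }S\subseteq\mathcal X_\tau. \tag{3}$$

Condition (3) says that every group of states reaches at least its proportional share of the next period's states.

**Proposition 2.** *Under Assumptions 1 and 2, the relaxed horizon is generically*

$$\rho^*=\min\{\rho\ge1:\ D(X_1+\dots+X_\rho)\ge X_{\rho+1}-1\}, \tag{4}$$

*where $\min\emptyset=\infty$. If $\Gamma_0(x_0)=\mathcal X_1$, the horizon is generically $\rho^*$ as well.*

The left side of the inequality counts free weights, and the right side counts the equations in $\tilde\kappa_\rho=0$. Under balance, this order condition is exact. With two choices, two periods suffice if and only if $X_2\le X_1+1$ or $X_3\le X_1+X_2+1$.

Consider now an agent with $n$ stocks, such as types of human capital. Each stock starts at zero and rises by an amount in $\{0,\dots,k\}$ per period, where $k\ge1$. Every vector of increments has positive probability, and each $(\tau,x,d')$ has its own lottery. If the agent has age $t$ at date 0, then $\mathcal X_\tau=\{0,\dots,k(t+\tau)\}^n$. Write $L=\ln(D+1)$.

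**Proposition 3.** *In this model, under Assumption 1, the following statements hold generically.*

*(a) The relaxed horizon is (4) with $X_\tau=(k(t+\tau)+1)^n$.*

*(b) At every age, the horizon is (4) with $X_\tau=(k\tau+1)^n$. It exceeds $n/L-3/2$ and is asymptotic to $n/L$ as $n\to\infty$.*

*(c) The horizon also exceeds $n/L-3/2$ when each pair $(x,d')$ has one generic lottery that is used at all dates.*

For $D=k=1$, part (b) gives the following values.

| Number of stocks | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Horizon | 1 | 3 | 4 | 6 | 7 | 9 |

At large ages, the relaxed horizon is at most two, because (2) may use states that this agent cannot reach. This supports the 2-period estimator of Hao and Kasahara when CCPs are observed at those states, even though 2-period weights may not exist.

At age zero, the two horizons coincide. Including age in the state, with a large cap, turns the model into a time-invariant one with finitely many states. The nodes whose age equals the date form a separate component of the network, so the horizons do not change. With two stocks and $D=k=1$, system (2) then has no solution for $\rho=2$. Discreteness and choice-dependent randomness therefore do not imply the rank condition in Proposition 3 of Hao and Kasahara.

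### 3.3 Computational details

By Hall's theorem, a set of links contains no critical set exactly when, for every node $v$, its links can be matched to distinct nodes that they touch, avoiding $v$. By Lemma 2 below, this is a test of linear independence. Ranks can therefore be computed greedily, and a link belongs to a critical subset exactly when deleting it leaves the rank unchanged. This decides Proposition 1(a).

For part (b), repeatedly delete the links that belong to no remaining critical set, and the links whose tail is neither the root nor a remaining head. The result is the largest fed union of critical sets. Finite dependence holds if and only if the initial links survive. Both tests take time polynomial in the size of the network and use no probabilities.

## 4 Extension to dynamic game

There are $N\ge2$ firms and dates $0,\dots,T$. At each date, firm $i$ adds $d^i\in\mathcal D$ units of capacity, so that $\omega^i_{\tau+1}=\omega^i_\tau+d^i_\tau$. The state is the vector of capacities, measured from their initial levels. Firm $i$ receives

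$$U^i_\tau(x,d^i,d^{-i})+\eta^i_\tau(x,d^i)+\epsilon^i_\tau(d^i).$$

The functions $U^i_\tau$ are arbitrary and fixed, $\eta^i_\tau(x,0)=0$, and the private shocks are i.i.d. Type I extreme value.

In a Markov perfect equilibrium, each firm faces a single-agent problem whose transitions are generated by its rivals' CCPs. Without rivals, the horizon would be one, because adding $d$ and then $0$ is the same as adding $0$ and then $d$. With rivals, the order matters because they react to it.

**Proposition 4.** *Let $s=\max\{49,\lceil (N-1)/L\rceil\}$ and $T\ge s+6\sqrt s+4$. There is an integer $\rho^*$, depending only on $(N,D,d)$, such that for almost every $\eta$, every firm in every Markov perfect equilibrium has horizon $\rho^*$ at $(x_0,d)$. Moreover,*

$$\frac{N-1}{L}-\frac32\ <\ \rho^*\ \le\ s+6\sqrt s+3.$$

*The lower bound also holds for the relaxed horizon when $\mathcal X_\tau$ consists of the states reachable from $x_0$.*

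With binary investment, 2-period dependence thus fails generically in every industry with at least four firms. Proposition 1 does not apply here, because all of a firm's choices at a state share the rivals' CCPs. The proof of the upper bound instead shows that the fraction of directions in which a firm's weights can move the distribution of rival capacities grows geometrically after date $s$. We do not determine $\rho^*$ within the stated interval.

One may also allow different weights after the two initial choices, as Arcidiacono and Miller (2019) do. That notion lies between Definition 1 and relaxed dependence on reachable states. Proposition 3(b) and the bounds in Proposition 4 therefore hold for it too.

## A Proof

### A.1 Generic ranks

**Lemma 1.** *Let $a_e$, $e\in E$, be finitely many vectors, each polynomial in its own parameter ranging over an open set. Let $S_e$ be the span of the possible values of $a_e$.*

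*(a) Generically, every minimal dependent set $C$ spans $\sum_{e\in C}S_e$.*

*(b) If separately parametrized lotteries satisfying Assumption 1 can be matched to distinct points of their supports, the corresponding minor is generically nonzero.*

*Proof.* (a) Remove the zeros of all minors that are not identically zero. On the remaining open set of full measure, the dependent sets do not vary. For $e\in C$, small changes in the parameter of $e$ keep $a_e$ in the fixed span of $C\setminus\{e\}$. A polynomial map that sends an open set into a subspace has all its values there. Hence that span contains $S_e$.

(b) The minor is linear in each row. If it vanished identically, the spanning condition would make it vanish when the rows are point masses at the matched points. It equals $\pm1$ there. ∎

For a link $e$, let $a_e$ be the point mass at its tail minus its distribution over heads. By Assumption 1, $S_e$ is the space of zero-sum vectors on the nodes that $e$ touches. A partition of the nodes *splits* a link if the link touches more than one class.

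**Lemma 2.** *The following statements hold generically.*

*(a) The minimal dependent sets of links are the critical sets.*

*(b) A union of critical sets spans exactly the vectors on its nodes that sum to zero on each of its connected components.*

*(c) Let $c\ge1$, and suppose that every partition of the nodes of a link set $E$ into $p$ classes splits at least $c(p-1)$ of its links. Then $E$ spans all zero-sum vectors on its nodes. If $c>1$, then $E$ is a union of critical sets.*

*Proof.* Let $\nu(C)$ be the number of nodes that $C$ touches. A nonempty independent set has $|C|\le\nu(C)-1$, because its vectors sum to zero. A minimal dependent set $C$ is connected, so by Lemma 1 it spans all zero-sum vectors on its nodes. Thus $|C|-1=\nu(C)-1$, and $C$ is critical. Conversely, a critical set is dependent, and a minimal dependent subset of it must be the whole set. This proves (a), and (b) follows by adding spans.

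For (c), let $U$ be the union of the critical subsets of $E$. Partition the nodes into the components of $U$ and singletons, obtaining $p$ classes. By (b), the span of $U$ has codimension $p-1$ among zero-sum vectors. The links outside $U$ enter no linear relation, so they are independent modulo this span. They include all split links. Hence $c(p-1)\le|E\setminus U|\le p-1$, which gives both conclusions. ∎

### A.2 Proof of Proposition 1

A *flow* assigns a real number $\lambda_e$ to each link. The *outflow* at a node is the sum of $\lambda_e$ over links with that tail. The *inflow* is the sum over links of $\lambda_e$ times the probability that $e$ gives to the node. A *circulation* is a flow with $\sum_e\lambda_ea_e=0$, so that inflow equals outflow everywhere. Its values on the two initial links are opposite.

Solutions of (2) are the circulations with value one on the initial link $d$. Part (a) now follows from Lemma 2(a).

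Such a circulation comes from weights exactly when every non-root node with zero inflow has zero flow on each outgoing link. In that case its support is fed. The support of a linear relation is a union of minimal dependent sets, so the condition in (b) is necessary.

For sufficiency, let $U$ be a minimal fed union of critical sets containing the initial links. It is connected because it is fed. We claim that at each non-root tail $x$ of $U$, some circulation on $U$ has nonzero inflow.

Suppose not. Replace $x$ by two nodes: $x^{\rm in}$ wherever it is a head, and $x^{\rm out}$ wherever it is a tail. The circulations on $U$ are unchanged, and so are its rank and its minimal dependent sets. Lemma 2 holds generically for all the finitely many networks obtained in this way. By Lemma 2(b), the rank is the number of nodes minus the number of components. The new network therefore has two components, one containing $x^{\rm in}$ and the other $x^{\rm out}$.

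Following feeding links backward from $x^{\rm in}$ leads to the root. Let $U'$ be the links in that component. It contains the initial links and is fed. It is a union of critical sets, because each minimal dependent set lies in one component. It omits the links leaving $x$, contrary to minimality. This proves the claim.

The value on the initial link and the inflows at the non-root tails are thus finitely many nonzero linear functionals on the circulations on $U$. Choose a circulation at which none vanishes, and rescale it. ∎

### A.3 Proof of Proposition 2

**Step 1: a density bound.** Consider the network on dates $i_0,\dots,\rho+1$ with $i_0=1$. When $\Gamma_0(x_0)=\mathcal X_1$, we may also take $i_0=0$, since (3) then holds at date 0 with $X_0=1$. For $i_0\le i\le j\le\rho$, let $E[i,j]$ be the number of links with tails at dates $i,\dots,j$. Put

$$M[i,j]=X_i+\dots+X_{j+1}-1,\qquad c=\max_{i\le j}\frac{E[i,j]}{M[i,j]}.$$

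We show that a nonempty set $A$ of nodes contains at most $c(|A|-1)$ links.

Let $\sigma_\tau$ be the fraction of date-$\tau$ states whose links lie inside $A$, with $\sigma_\tau=0$ outside $[i_0,\rho]$. We may assume $\bar\sigma=\max_\tau\sigma_\tau>0$. The set $A$ has at least $\sigma_\tau X_\tau$ nodes at date $\tau$. If $\sigma_{\tau-1}>0$, it has at least $\sigma_{\tau-1}X_\tau+1-\sigma_{\tau-1}$ nodes there, by (3). Keeping the extra term at one date that follows a maximizer of $\sigma$, we obtain

$$|A|-1\ \ge\ \sum_\tau\max(\sigma_{\tau-1},\sigma_\tau)X_\tau-\bar\sigma .$$

For $0<u<\bar\sigma$, decompose $\{\tau:\sigma_\tau>u\}$ into maximal intervals $[i,j]$. There is at least one, and the intervals $[i,j+1]$ partition $\{\tau:\max(\sigma_{\tau-1},\sigma_\tau)>u\}$. Hence

$$|A|-1\ \ge\ \int_0^{\bar\sigma}\sum_{[i,j]} M[i,j]\,du\ \ge\ \frac1c\int_0^{\bar\sigma}\sum_{[i,j]} E[i,j]\,du .$$

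The last integral is the number of links inside $A$.

If $[i_0,\rho]$ attains $c$, summing this bound over classes shows that every partition into $p$ classes splits at least $c(p-1)$ links.

**Step 2: $\rho<\rho^*$.** Take $i_0=1$. We have

$$E[i,j]-M[i,j]=D(X_i+\dots+X_j)-(X_{j+1}-1),$$

which is negative for $j<\rho^*$. By Step 1, every nonempty set $C$ of non-initial links has $\nu(C)\ge|C|+2$. Adding initial links adds at most two links and at least one node. The initial links alone touch at least three nodes. There is therefore no critical set, and relaxed dependence fails.

**Step 3: $\rho=\rho^*$.** Intervals with $j<\rho$ have ratio below one. Among intervals with $j=\rho$, the ratio is largest at $i=1$, where it is at least one. By Step 1 and Lemma 2(c), the non-initial links span all zero-sum vectors on their nodes, including $\tilde\kappa_0$. Hence (2) is solvable, and the initial links belong to a critical set.

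Now let $\Gamma_0(x_0)=\mathcal X_1$. By (3), every non-root node is a head, so the set of all links is fed. If $c>1$, this set is a union of critical sets by Lemma 2(c). If $c=1$, use $i_0=0$ instead. Extending an interval from date 1 to date 0 raises $E-M$ by one, and $E[0,0]=2\le M[0,0]$. Thus $[0,\rho]$ is the only interval with ratio above one, and Lemma 2(c) gives the same conclusion. Proposition 1(b) completes the proof. ∎

### A.4 Proof of Proposition 3

Let $B_\tau=\{0,\dots,k\tau\}^n$, $b_\tau=|B_\tau|$, and $\Gamma(z)=z+\{0,\dots,k\}^n$. For $\tau\ge1$, let $G_\tau=e^{n/\tau}$.

**Lemma 3.**

*(a) For nonempty $S\subseteq B_\tau$, $|\Gamma(S)|-1\ge|S|(b_{\tau+1}-1)/b_\tau$.*

*(b) If $\tau\le n/L-3/2$, then $|\Gamma(S)|\ge(D+1)|S|$ for all $S\subseteq B_\tau$.*

*(c) For $\tau\ge1$, every $A\subseteq B_{\tau+1}$ meets $\Gamma(z)$ for at least $|A|/G_\tau$ points $z\in B_\tau$.*

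*(d) For $\tau\ge1$, partition $B_{\tau+1}$ into $p$ classes. Let $S$ be the set of $z\in B_\tau$ for which $\Gamma(z)$ meets more than one class. Then $\min(|S|,b_\tau-1)\ge(p-1)/G_\tau$.*

*Proof.* (a) The Brunn–Minkowski inequality, applied to $S+[0,1]^n$ and $[0,k]^n$, gives $|\Gamma(S)|^{1/n}\ge|S|^{1/n}+k$. With $y=|S|^{-1/n}$,

$$(|\Gamma(S)|-1)/|S|\ \ge\ (1+ky)^n-y^n.$$

The right side is nondecreasing in $y$. Its value at $S=B_\tau$ is $(b_{\tau+1}-1)/b_\tau$, which proves (a). In particular, $|\Gamma(S)|\ge|S|b_{\tau+1}/b_\tau$.

(b) We have $b_{\tau+1}/b_\tau\ge(1+1/(\tau+1))^n\ge e^{n/(\tau+3/2)}\ge D+1$.

(c) The number $b_\tau-1$ is a polynomial in $\tau$ of degree $n$ with nonnegative coefficients. Hence

$$b_{\tau+1}/b_\tau\le(b_{\tau+1}-1)/(b_\tau-1)\le(1+1/\tau)^n\le G_\tau.$$

By (a), at most $(b_{\tau+1}-|A|)b_\tau/b_{\tau+1}$ of the sets $\Gamma(z)$ avoid $A$. At least $|A|b_\tau/b_{\tau+1}$ therefore meet it.

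(d) By (a), a class $A$ contains at most $(|A|-1)b_\tau/(b_{\tau+1}-1)$ of the sets $\Gamma(z)$. Summing over classes gives $|S|\ge(p-1)b_\tau/(b_{\tau+1}-1)\ge(p-1)/G_\tau$. Also $b_\tau-1\ge(b_{\tau+1}-1)/G_\tau\ge(p-1)/G_\tau$. ∎

Lemma 3(a) verifies Assumption 2, so Proposition 2 gives part (a). Weights involve only the reachable sets $x_0+B_\tau$. Applying Proposition 2 to these sets gives the formula in (b).

For the lower bound, let $\rho\le n/L-3/2$. By Lemma 3(b) and Hall's theorem, the links leaving reachable states at any date $\tau\le\rho$ can be matched to distinct heads. Their lotteries are generically linearly independent by Lemma 1(b). Zero inflow at date $\tau+1$ then forces zero flow on all date-$\tau$ links, and hence zero inflow at date $\tau$. By backward induction, every circulation vanishes. This argument needs separate parameters only within a date, so it also proves (c).

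Finally, fix $\gamma>1/L$ and let $\rho=\lceil\gamma n\rceil$. For each fixed $j\ge1$, $b_{\rho+1-j}/b_{\rho+1}\to e^{-j/\gamma}$. Since $D\sum_{j\ge1}e^{-j/\gamma}=D/(e^{1/\gamma}-1)>1$, the inequality in (4) holds for all large $n$. ∎

### A.5 Proof of Proposition 4

Fix a firm, and use the notation of Lemma 3 with $n=N-1$ and $k=D$. A state is $(\omega,z)$, where $\omega$ is the firm's capacity and $z\in B_\tau$ lists its rivals' capacities. The *block* $(\tau,\omega)$ is the set of date-$\tau$ states with own capacity $\omega$.

Choice $d'$ moves this block into block $(\tau+1,\omega+d')$ by a stochastic matrix $Q_{\tau,\omega}$ that does not depend on $d'$. Row $z$ of this matrix is the product of the rivals' CCPs and has support $\Gamma(z)$. We first treat these CCPs as free parameters. Rows at distinct dated states are then separately parametrized lotteries satisfying Assumption 1.

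For a space $K$ of row vectors, let $K|_S$ be its projection on the coordinates in $S$. A space $K$ of zero-sum vectors on $B_\tau$ has *density $\theta$* if $\dim K|_S\ge\theta\min(|S|,b_\tau-1)$ for all $S\subseteq B_\tau$. Density one means that $K$ contains every zero-sum vector.

**Lemma 4.** *Let $\tau\ge1$, let $J$ be a finite set, and let $K$ be a fixed space of zero-sum vectors on $E=J\times B_\tau$. Suppose that, for some $c>0$,*

$$\dim K|_{J\times S}\ge c\min(|S|,b_\tau-1)\quad\text{for all }S\subseteq B_\tau .$$

*Let $Q$ have one row $q_e$ for each $e=(j,z)$, a separately parametrized lottery on $\Gamma(z)$. Then generically $KQ$ has density $\theta=\min(1,c/G_\tau)$.*

*Proof.* The vectors in $KQ$ sum to zero, and it suffices to consider proper subsets $A$ of $B_{\tau+1}$. Let $W$ be the space of pairs $(h,y)$, where $h$ is a function on $B_{\tau+1}$ that is constant outside $A$, and $y\in K^\perp$. Define functionals on $W$ by $\phi_e(h,y)=y_e-q_e\cdot h$. Their common kernel is isomorphic to the space of such $h$ orthogonal to $KQ$. Its dimension is

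$$\delta=1+|A|-\dim(KQ)|_A.$$

Let $U\subseteq E$ be the union of the minimal dependent sets of these functionals, and let $W_U$ be the common kernel of those in $U$. The others are independent modulo those in $U$, so $\delta=\dim W_U-|E\setminus U|$. By Lemma 1(a), if $(h,y)\in W_U$ and $e=(j,z)\in U$, then $h$ equals $y_e$ throughout $\Gamma(z)$.

Start with the partition of $B_{\tau+1}$ into the points of $A$ and the complement of $A$. Merge classes whenever they meet a common $\Gamma(z)$ with $(j,z)\in U$. This leaves $p\le|A|+1$ classes. On $W_U$, the function $h$ is constant on each class, and $h=0$ forces $y$ to vanish on $U$. Therefore

$$\dim W_U\le p+|E\setminus U|-\dim K|_{E\setminus U}.$$

With $S$ as in Lemma 3(d), we have $J\times S\subseteq E\setminus U$. It follows that

$$\delta\le p-c(p-1)/G_\tau\le1+(1-\theta)(p-1)\le1+(1-\theta)|A|.$$

Thus $\dim(KQ)|_A\ge\theta|A|$. ∎

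**Step 1: the lower bound.** Let $\rho\le n/L-3/2$. The links entering a given block leave distinct states, and at most $D+1$ of them have the same $z$. By Lemma 3(b), Hall's theorem and Lemma 1(b), their lotteries are generically linearly independent. Links entering different blocks have disjoint heads. As in Section A.4, every circulation vanishes.

**Step 2: generating all zero-sum vectors.** Put $r=\lceil3\sqrt s\rceil+1$, $R=s+2r$ and $\omega^*=2Dr$. Since $s\ge49$, we have $2r\le6\sqrt s+4\le s-1$.

Call a sequence of own choices *admissible* if it begins with $d$ or $0$ and reaches capacity $\omega^*$ at date $R$. Call a block, and each of its states, *usable* if an admissible sequence visits it. For $s\le\tau\le R$, the usable blocks are exactly those with $\omega^*-D(R-\tau)\le\omega\le\omega^*$. In particular, all $D+1$ predecessors of a usable block dated after $s$ are usable. From now on, flows use only links between usable blocks.

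A *sourceless flow from date $a$ to date $\tau$* is a flow on links of dates $a,\dots,\tau-1$ whose inflow equals its outflow at every node before date $\tau$. Its *yield* is its inflow at date $\tau$.

*Claim.* Generically, if $s\le a\le R-r$, every zero-sum vector on the usable states of date $a+r$ is the yield of a sourceless flow from date $a$.

Let $K(\tau,\omega)$ be the space of yields from date $a$ that are supported on the usable block $(\tau,\omega)$. It consists of zero-sum vectors and depends only on CCPs before date $\tau$. By Fubini's theorem, we may apply Lemma 4 one date at a time.

We begin at date $a+2$. For a vector $\gamma$ on block $(a,\omega-1)$, send $\gamma$ through the choices $(0,1)$ and $-\gamma$ through the choices $(1,0)$. The resulting yield is supported on block $(a+2,\omega)$. The inflows at date $a+1$ form the space

$$K=\{(\gamma Q_{a,\omega-1},\,-\gamma Q_{a,\omega-1})\}.$$

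By Lemma 3(c) and the deficiency form of Hall's theorem, at least $|S|/G_a$ of any set $S$ of columns of $Q_{a,\omega-1}$ can be matched to distinct rows. By Lemma 1(b), $K$ satisfies the hypothesis of Lemma 4 with $c=1/G_a$. Since $G_\tau\le D+1$ for $\tau\ge s$, the space $K(a+2,\omega)$ has density $e^{-2L}$.

Next, suppose that the spaces $K(\tau,\omega)$ of all usable blocks at date $\tau=a+j$ have density $\theta$, where $2\le j<r$. Apply Lemma 4 to $\bigoplus_{d'}K(\tau,\omega-d')$ and the stack of the matrices $Q_{\tau,\omega-d'}$, with $c=(D+1)\theta$. It shows that $K(\tau+1,\omega)$ has density $\min\{1,(D+1)\theta/G_\tau\}$. Since $n\le Ls$ and $j\le s$,

$$(D+1)/G_\tau\ \ge\ e^{Lj/(s+j)}\ \ge\ e^{Lj/(2s)}.$$

Because $\sum_{j=2}^{r-1}j=r(r-1)/2-1\ge4s$, the density reaches one by date $a+r$.

We can thus generate any vector that sums to zero within each usable block. To move mass between adjacent blocks, put $+1$ on choice 1 and $-1$ on choice 0 at a state in a common predecessor block. This proves the claim.

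**Step 3: obtaining weights.** Take $\rho=R-1\le s+6\sqrt s+3$. We show that every usable state $x$ of date $1\le\tau\le\rho$ has nonzero inflow in some circulation.

Suppose first that $\tau\le s+r$. Choose an admissible sequence through the block of $x$, and another that has the other initial choice and avoids this block. At date 1, avoidance is automatic. At dates $2\le\tau<R$, each initial choice $d'\in\{0,d\}$ reaches the usable capacities

$$\max\{d',\,\omega^*-D(R-\tau)\}\le\omega\le\min\{d'+D(\tau-1),\,\omega^*\},$$

and there are at least two of them.

The difference of the probability flows of the two sequences has nonzero inflow at $x$ and nonzero value on the initial links. Its inflow at date $R$ sums to zero. Cancel that inflow with a sourceless flow from date $s+r$. This changes no inflow at dates up to $s+r$.

Suppose next that $\tau>s+r$. Choose a usable successor block $(\tau+1,\omega')$ of $x$, and stack the $D+1$ matrices $Q_{\tau,\omega'-d'}$. By Lemma 3(c), any nonempty set $A$ of columns meets the supports of at least $(D+1)|A|/G_\tau>|A|$ rows. By Hall's theorem and Lemma 1(b), the stack generically has full column rank even after the row of $x$ is deleted.

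There is therefore a linear relation $\alpha$ among the rows with $\alpha(x)=1$. Its entries sum to zero because each row sums to one. By the claim, $\alpha$ is the yield of a sourceless flow from date $\tau-r$. Sending $\alpha$ on to block $(\tau+1,\omega')$ produces zero inflow there, which completes the circulation.

As in Section A.2, some circulation has nonzero value on the initial links and nonzero inflow at all these states simultaneously. After rescaling, it comes from weights. This proves the upper bound for generic CCPs.

**Step 4: from CCPs to payoffs.** We now allow flows on all links. For a set $Y$ of nodes, consider the circulations carried by links that leave $Y$ or the root. Weights exist for a given $\rho$ if and only if, for some $Y$, neither the value on the initial link nor the inflow at any node of $Y$ vanishes identically on this space.

For $\rho\le R-1$, these conditions involve the ranks of finitely many matrices that are polynomial in the CCPs. Hence the horizon takes a single value $\rho^*$ outside a null set of CCP profiles. By symmetry, this value is the same for all firms. Let $\mathcal N$ be the union of the firms' null sets.

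Given an interior CCP profile $p$, there is exactly one $\eta(p)$ for which $p$ is an equilibrium. Indeed, equation (1) with $d'=0$ and $V^i_{T+1}=0$ determines each firm's values by backward induction, without reference to $\eta$. The logit formula equates value differences to $\ln p^i_\tau(d'|x)-\ln p^i_\tau(0|x)$, which then determines $\eta^i_\tau(x,d')$.

The map $p\mapsto\eta(p)$ is smooth between spaces of equal dimension, so $\eta(\mathcal N)$ is null. Equilibrium CCPs are always interior under logit shocks. For $\eta\notin\eta(\mathcal N)$, no equilibrium lies in $\mathcal N$. ∎
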